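\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite,tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}{Definition}

\newcommand{\mF}{\mathcal{F}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rank}{\mathrm{Rank}}

\begin{document}
\sloppy

\title{A Braess Paradox for the Failure Probability of Random Linear Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random linear network coding uses every channel it is given. We ask whether an additional channel can make it worse, in an acyclic single source network with uniform coefficients from a field of size $q$. It can, over every finite field. At suitable large rates, added channels can raise the failure probability from nearly $0$ to nearly $1$. This happens with one sink node and many added channels, and also with many sink nodes and one added channel. At a fixed rate $w$ we bound the damage. The failure probability for the network grows by a factor of at most $(q^w-1)/(q-1)$, and on networks depending on $q$ one added channel attains this factor asymptotically as $q\to\infty$. The failure probability at a sink node grows by at most $hw^2/q^2$ if no path contains more than $h$ added channels. For $w=2$ the bound improves to $h/q^2$, which is asymptotically tight for every fixed $h$.
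\end{abstract}

\section{Introduction}

Coding at the internal nodes achieves the multicast capacity of a network \cite{ACLY}, and linear codes suffice \cite{LYC,KM}. Ho \emph{et al.} \cite{Ho} showed that over a large field the coefficients may be drawn at random. Their bounds on the failure probability were sharpened by Balli \emph{et al.} \cite{BYZ} and by Guang and Fu \cite{GFsink,GF}. The upper bounds in \cite{GF} are computed from a chosen system of paths, or from the numbers of nodes, so they remain valid when channels are added. The lower bounds in \cite{GF} can only decrease. It is natural to ask whether the failure probability itself behaves in the same way: \emph{is a network always at least as good as each of its subnetworks?}

Two known results suggest that it is. Salmond \emph{et al.} \cite{SGGC} proved that forcing more entries of a matrix with independent uniform or zero entries to vanish never raises the probability of full rank. Haeupler \cite{Hae} observed that each fixed message spreads by a monotone flooding process. We know of no earlier treatment of the question for networks. The edge removal problem \cite{JEH} concerns capacity, which is monotone by definition.

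In this paper we show that the answer is negative, as it is for traffic in Braess's paradox \cite{Braess}. Over every field, at a suitable rate, the failure probability can jump from nearly $0$ to nearly $1$ with only one added channel (Theorem~\ref{thm_one}) or with only one sink node (Theorem~\ref{thm_collapse}). The two restrictions cannot be imposed together (Theorem~\ref{thm_sink}). For fixed rate and $q\to\infty$ we determine the worst ratio of the failure probabilities for the network (Theorems~\ref{thm_ratio} and~\ref{thm_tight}), and the order of the worst increase that one channel causes at one sink node (Theorems~\ref{thm_bridge} and~\ref{thm_sink}).

We use the model of \cite{GF}. A network is a finite acyclic directed graph, with parallel channels allowed, a source node $s$, and a set $T$ of sink nodes without outgoing channels. The sets of channels entering and leaving a node $i$ are $In(i)$ and $Out(i)$. The base field $\mF$ has $q$ elements, and throughout
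$$p=1-1/q.$$
The message is a row vector $\bx\in\mF^w$. It enters $s$ on $w$ imaginary channels, which form $In(s)$. A channel $e$ carries $\bx f_e$, where the global encoding kernels $f_e$ of the imaginary channels are the standard basis vectors and
$$f_e=\sum_{d\in In(i)}k_{d,e}f_d\qquad(e\in Out(i)).$$
The coefficients $k_{d,e}$ are independent and uniform on $\mF$. The decoding matrix of $t\in T$ is $F_t=(f_e:e\in In(t))$. In all our networks, $w$ is at most the minimum cut capacity $C_t$ of each sink node. The failure probabilities at $t$ and for the network $G$ are
\begin{align*}
P_{e_t}(G)&=\Pr(\Rank(F_t)<w),\\
P_e(G)&=\Pr(\Rank(F_t)<w\text{ for some }t\in T).
\end{align*}

\begin{defn}
A network $G$ is an \emph{extension} of a network $H$ if it has the same nodes, source node and sink nodes, and contains every channel of $H$. The \emph{Braess ratio} $\mathcal B(w,q)$ is the supremum of $P_e(G)/P_e(H)$ over all such pairs, at rate $w$ and field size $q$.
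\end{defn}

Two elementary facts will be used repeatedly. First, $F_t=KN_t$, where $K$ is the uniform $w\times|Out(s)|$ matrix of coefficients at $s$, and $N_t$ is the transfer matrix from $Out(s)$ to $In(t)$. The two are independent. Put $\rho=\Rank(N_t)$. Given $N_t$, a fixed $\bx\ne0$ satisfies $\bx F_t=0$ with probability $q^{-\rho}$, and
\begin{equation}\label{eq_rho}
\Pr(\Rank(F_t)=w\mid N_t)=\prod_{i=0}^{w-1}(1-q^{i-\rho}).
\end{equation}
This is a nondecreasing function of $\rho$. It vanishes for $\rho<w$ and is at least $1-q^{w-\rho}$.

Second, call $c$ parallel channels a \emph{$c$-bundle}. Suppose that the tail of a bundle $e_1,\dots,e_c$ has a unique incoming channel $d$ and its head has a unique outgoing channel $e$. The bundle then contributes $\kappa f_d$ to $f_e$, where $\kappa=\sum_j k_{d,e_j}k_{e_j,e}$ is its \emph{gain}. The gain is uniform on $\mF$ unless all $k_{d,e_j}$ vanish, which has probability $q^{-c}$. Thus
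\begin{equation}\label{eq_gain}
\Pr(\kappa\ne0)=p(1-q^{-c}),
\end{equation}
and all nonzero values are equally likely. Different bundles of this kind have independent gains.

\section{Added Channels and Failure Probability for Networks}

We begin with a limit on the paradox. It follows quickly from the projection method of Haeupler \cite{Hae}. The main work of this section is to show that the limit is approached.

\begin{thm}\label{thm_ratio}
If $G$ is an extension of $H$, then
$$P_e(G)\le\frac{q^w-1}{q-1}\,P_e(H).$$
In particular, added channels do no harm when $w=1$.
\end{thm}

The proof uses the exact form of \cite[Lemma 4.2]{Hae} for our model. Delete each channel of $G$ independently with probability $1/q$, and let $u(G)$ be the probability that some sink node becomes unreachable from $s$.

\begin{lemma}\label{lem_perc}
For each fixed $\bx\ne0$,
$$\Pr(\bx F_t=0\text{ for some }t\in T)=u(G).$$
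\end{lemma}
\begin{IEEEproof}
Call a node active if one of its incoming channels carries a nonzero symbol. Expose the channels in topological order. A channel with an active tail carries a symbol that is uniform and independent of the past; delete the channel if this symbol is zero. A channel with an inactive tail carries zero; delete it by an independent coin of bias $1/q$. The deletions are independent, and the active nodes are exactly those still reachable from $s$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm_ratio}]
The code fails if and only if $\bx F_t=0$ for some $\bx\neq0$ and some $t$. Taking one $\bx$ from each one-dimensional subspace gives $P_e(G)\le\frac{q^w-1}{q-1}u(G)$. Moreover, $u(G)\le u(H)\le P_e(H)$.
\end{IEEEproof}

\begin{thm}\label{thm_tight}
Fix $w\ge2$ and $\tau>0$. For every large prime power $q$ there are a network $H$ and an extension $G$ by one channel such that, as $q\to\infty$,
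$$P_e(H)\le\frac{\tau+o(1)}{q^{w-1}},\qquad P_e(G)\ge\frac{\tau}{1+\tau}-o(1).$$
Consequently $\mathcal B(w,q)=(1+o(1))q^{w-1}$.
\end{thm}

\begin{thm}\label{thm_one}
For every finite field and every $\epsilon>0$ there are a rate $w$, a network $H$, and an extension $G$ by one channel such that
$$P_e(H)<\epsilon,\qquad P_e(G)>1-\epsilon,$$
although $P_{e_t}(G)\le P_{e_t}(H)$ for every sink node $t$.
\end{thm}

Both proofs rest on one construction. A \emph{scheme} is a finite acyclic directed graph with a family $\mS$ of vertex sets. Vertices without incoming arcs are \emph{inputs}, the others are \emph{gates}, and some gates are \emph{marked}. Each $S\in\mS$ must be reached from the inputs by $w$ vertex disjoint paths, possibly of length zero.

Given $g\in\mF^w$, assign independent uniform kernels in $\mF^w$ to the inputs, and for each gate $v$ put
$$f_v=\sum_{v'\to v}k_{v',v}f_{v'}+k'_v\,g.$$
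Here $k'_v=0$ if $v$ is unmarked, and all other coefficients are independent and uniform. The scheme fails if $\{f_v:v\in S\}$ does not span $\mF^w$ for some $S\in\mS$. Let $Q_0$ be its failure probability for $g=0$, and $Q_1$ that for an independent uniform $g$.

\begin{lemma}\label{lem_scheme}
For every scheme, finite field and $\eta>0$, there are a network $H$ and an extension $G$ by one channel with
$$|P_e(H)-Q_0|<\eta,\qquad|P_e(G)-Q_1|<\eta,$$
and $P_{e_t}(G)\le P_{e_t}(H)$ for every sink node $t$.
\end{lemma}
\begin{IEEEproof}
Represent an input $v$ by a channel $(s,v^+)$, a gate $v$ by a channel $(v^-,v^+)$, and an arc $v'\to v$ by a $c$-bundle from $v'^+$ to $v^-$. For each $S\in\mS$ create a sink node with a $c$-bundle from each $v^+$, $v\in S$. Add a node $o$, a path of $c$ channels from $s$ to $o$ through new nodes, and a $c$-bundle from $o$ to $v^-$ for each marked $v$. This is $H$. The disjoint paths of the scheme give $C_t\ge w$. Let $G$ have the additional channel $(s,o)$, whose uniform kernel plays the role of $g$.

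The last channel of the long path has kernel zero except with probability at most $p^{c-1}$. When it is zero, we may ignore this channel. Except with probability $q^{-c}$ per bundle, the bundles into the gates then have independent uniform gains, and each bundle from $v^+$ to a sink node delivers $f_v$ times a nonzero scalar. Hence $P_e(H)\to Q_0$ and $P_e(G)\to Q_1$ as $c\to\infty$.

Finally, the new channel leaves $s$, so it only appends a row to each $N_t$. By (\ref{eq_rho}), no $P_{e_t}$ increases.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm_tight}]
Take $n=\lfloor q^{1/2}\rfloor$ disjoint directed paths, called rows, each with $L=\lceil q^{2/3}\rceil$ vertices. Mark all gates. Let $\mS$ consist of all sets of $m$ vertices in distinct rows, with $m$ chosen below. Say that a row \emph{blocks} $\bx$ if $\bx f_v=0$ for one of its vertices. The scheme fails exactly when some $\bx\ne0$ is blocked by at least $m$ rows.

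\emph{Choice of $m$.} Fix $\bx\ne0$ and $g$. The first symbol of a row is uniform, and so is every symbol that follows a nonzero one. Thus the number $Z$ of rows blocking $\bx$ is binomial with $n$ trials and success probability $\beta=1-p^L\sim q^{-1/3}$. Put $U(k)=\Pr(Z\ge k)$, and let $m$ be the least integer with $U(m)\le\tau q^{1-w}$. Since $n\beta\sim q^{1/6}$, Chernoff's bounds give $m\sim n\beta$. In particular $w\le m\le n$ for large $q$, so we have a scheme. For $k=m+O(1)$,
$$\frac{\Pr(Z=k+1)}{\Pr(Z=k)}=\frac{(n-k)\beta}{(k+1)(1-\beta)}\to1.$$
Hence $U(m)\ge(j-o(1))\Pr(Z=k)$ for every fixed $j$, that is, $\Pr(Z=k)=o(U(m))$. Put $r=12w$. By the minimality of $m$,
\begin{equation}\label{eq_tail}
U(m-r)\sim U(m)\sim\tau q^{1-w}.
\end{equation}

\emph{The case $g=0$.} A row blocks $\bx$ only if one of its $L-1$ arc coefficients vanishes or $\bx$ annihilates its input kernel. The number of rows of the first kind does not depend on $\bx$ and is stochastically at most $Z$. The probability that some $\bx\ne0$ annihilates $r$ input kernels is at most $q^w(n/q)^r\le q^{-5w}$. Therefore
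$$Q_0\le U(m-r)+q^{-5w}\sim\tau q^{1-w}.$$

\emph{The case $g\ne0$.} Consider the $q^{w-1}$ messages with $\bx g=1$. Any two of them, $\bx$ and $\bx'$, are linearly independent. Let $y_j$ and $y'_j$ be their symbols along one row. Then $(y_1,y'_1)$ is uniform on $\mF^2$, and
$$y_j=k_jy_{j-1}+k'_j,\qquad y'_j=k_jy'_{j-1}+k'_j .$$
Each of $y_j,y'_j$ is uniform given the earlier pairs, so $\Pr(y_i=y'_j=0)=q^{-2}$ for $i\ne j$. The difference $y_j-y'_j=k_j\cdots k_2(y_1-y'_1)$ is independent of $y_j$ and vanishes with probability at most $L/q$. So $\Pr(y_j=y'_j=0)\le L/q^2$. It follows that a row blocks both messages with probability at most $2L^2/q^2$. The probability that $r$ or more rows do so is at most $(2nL^2/q^2)^r=O(q^{-2w})$.

Let $Y$ and $Y'$ count the rows blocking only $\bx$ and only $\bx'$, respectively. Given $Y=k$, the variable $Y'$ is binomial with $n-k$ trials and a success probability independent of $k$. The events $Y\ge m-r$ and $Y'\ge m-r$ are therefore negatively correlated. By (\ref{eq_tail}), the probability that each of the two messages is blocked by at least $m$ rows is at most
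$$U(m-r)^2+O(q^{-2w})=(1+o(1))U(m)^2.$$

Let $W$ count the messages with $\bx g=1$ that are blocked by at least $m$ rows. Then $\E W\to\tau$ and $\E W^2\le\tau+\tau^2+o(1)$. Since $\Pr(W>0)\ge(\E W)^2/\E W^2$ and $\Pr(g=0)=q^{-w}$, we get $Q_1\ge\tau/(1+\tau)-o(1)$.

Now apply Lemma~\ref{lem_scheme} with $\eta=q^{-w}$. The statement on $\mathcal B(w,q)$ follows from Theorem~\ref{thm_ratio}, because $\tau$ may be arbitrarily small.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm_one}]
A \emph{cell} has inputs $v_1,v_2$, gates $v_3,v_4$, and arcs $v_1\to v_3$, $v_2\to v_4$, $v_3\to v_4$. Only $v_3$ is marked. Take $n$ disjoint cells. Let $\mS$ consist of all sets formed by choosing, from each cell, one of $v_1,v_3$ and one of $v_2,v_4$. This is a scheme for every $w\le2n$.

For a message $\bx$ put $\xi=\bx g$. The symbols $y_j=\bx f_{v_j}$ of a cell satisfy
$$y_3=k_1y_1+k'\xi,\qquad y_4=k_2y_2+k_3y_3.$$
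Say that the cell blocks $\bx$ if $y_1y_3=y_2y_4=0$. The scheme fails exactly when some $\bx\neq0$ is blocked by every cell. Given the four coefficients, let $b(\xi)\in[q^{-2},1]$ be the fraction of pairs $(y_1,y_2)$ for which the cell blocks. We claim that
\begin{equation}\label{eq_log}
\E\ln b(1)>\E\ln b(0).
\end{equation}

Let $c_0$ and $c_1$ be the fractions of values $y_2$ with $y_2y_4=0$ when $y_3=0$ and when $y_3\ne0$, respectively. The ratio $\theta=c_1/c_0$ equals $1$ if $k_3=0$, equals $1/q$ if $k_3\ne0=k_2$, and equals $2$ if $k_2k_3\ne0$. Hence $\E\ln\theta=p\gamma$, where
$$\gamma=p\ln2-\frac{\ln q}{q}=\frac1q\ln\frac{2^{q-1}}{q}\ge0.$$
As $1+\theta\ge2\sqrt\theta$, strictly when $\theta\neq1$, we also have $\E\ln(1+\theta)>\ln2$.

If $k'=0$, then $b(1)=b(0)$. If $k'\ne0=k_1$, then $b(0)=c_0$ and $b(1)=c_1/q$. If $k'k_1\ne0$, then $b(0)=c_0/q$ and $b(1)=(c_0+c_1)/q$. Since $\theta$ is independent of $(k_1,k')$,
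$$\E\ln\frac{b(1)}{b(0)}=\frac pq\,\E\ln\frac\theta q+p^2\,\E\ln(1+\theta)>p\gamma\ge0,$$
which proves (\ref{eq_log}).

Put $R_\xi=-\E\log_qb(\xi)$, so that $0\le R_1<R_0\le2$, and take $w=\lfloor n(R_0+R_1)/2\rfloor$. Let $\Pi_\xi$ be the product of $b(\xi)$ over the cells. By the law of large numbers, $q^w\Pi_0\to0$ and $q^{w-1}\Pi_1\to\infty$ in probability as $n\to\infty$.

Condition on $g$ and the coefficients. A fixed $\bx\ne0$ has independent uniform input symbols, so every cell blocks it with probability $\Pi_{\bx g}$. The union bound gives $Q_0\le\E\min\{1,q^w\Pi_0\}\to0$. For $g\ne0$, the $q^{w-1}$ messages with $\bx g=1$ are pairwise linearly independent, so their blocking events are pairwise independent. Chebyshev's inequality gives
$$1-Q_1\le q^{-w}+\E\min\{1,(q^{w-1}\Pi_1)^{-1}\}\to0.$$
Lemma~\ref{lem_scheme} completes the proof.
\end{IEEEproof}

\section{Added Channels and Failure Probability at Sink Node}

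In the previous section no individual sink node was harmed. The added channel changed the dependence between the sink nodes. We now show that the paradox also occurs when $T=\{t\}$.

Let $B_c$ be the network of Fig.~\ref{fig_bridge}. It has the single channels
\begin{gather*}
e_1=(s,i_1),\quad e_2=(s,i_2),\quad e_3=(i_3,i_4),\\
e_4=(i_5,i_6),\quad e_5=(i_7,t),\quad e_6=(i_8,t),\\
(i_1,i_3),\quad(i_2,i_3),\quad(i_6,i_7),\quad(i_6,i_8),
\end{gather*}
and $c$-bundles $(i_1,i_5)$, $(i_2,i_8)$, $(i_4,i_7)$. Its extension $B_c^+$ has one more channel, the \emph{bridge} $(i_4,i_5)$. Both networks have $C_t=2$.

\begin{figure}[!htb]
\centering
\begin{tikzpicture}[>=stealth,font=\small,
  v/.style={circle,draw,inner sep=0pt,minimum size=5mm}]
\node[v] (s) at (0,0) {$s$};
\node[v] (n1) at (1.1,1.3) {$i_1$};
\node[v] (n2) at (1.1,-1.3) {$i_2$};
\node[v] (n3) at (2.1,0) {$i_3$};
\node[v] (n4) at (3.2,0) {$i_4$};
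\node[v] (n5) at (4.4,0) {$i_5$};
\node[v] (n6) at (5.5,0) {$i_6$};
\node[v] (n7) at (6.5,1.3) {$i_7$};
\node[v] (n8) at (6.5,-1.3) {$i_8$};
\node[v] (t) at (7.6,0) {$t$};
\path[->] (s) edge node[left]{$e_1$} (n1)
 (s) edge node[left]{$e_2$} (n2)
 (n1) edge node[left]{$a_1$} (n3)
 (n2) edge node[left]{$a_2$} (n3)
 (n3) edge node[below]{$e_3$} (n4)
 (n4) edge[dashed] node[below]{$\lambda$} (n5)
 (n5) edge node[below]{$e_4$} (n6)
 (n6) edge node[right]{$a_3$} (n7)
 (n6) edge node[right]{$a_4$} (n8)
 (n7) edge node[right]{$e_5$} (t)
 (n8) edge node[right]{$e_6$} (t);
\path[->,line width=1.5pt]
 (n1) edge[bend left=20] node[above]{$b_1$} (n5)
 (n2) edge node[above]{$b_2$} (n8)
 (n4) edge[bend left=20] node[above]{$b_3$} (n7);
\end{tikzpicture}
\caption{The networks $B_c$ and $B_c^+$. Thick arrows are $c$-bundles and the dashed arrow is the bridge. The labels $a_j,b_j,\lambda$ are gains.}
\label{fig_bridge}
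\end{figure}

\begin{thm}\label{thm_bridge}
Let $w=2$ and $\delta=q^{-c}$. Then
$$P_{e_t}(B_c^+)-P_{e_t}(B_c)=p(1-q^{-2})\Delta,$$
where
$$\Delta=p^7(1-\delta)\left[\frac{p^3(1-\delta)^2}{q^2}-\delta^2\right].$$
For $c\ge3$ this difference is positive over every finite field, and equals $(1+o(1))q^{-2}$ as $q\to\infty$.
\end{thm}
\begin{IEEEproof}
Name the independent gains as in Fig.~\ref{fig_bridge}, regarding a single channel as a $1$-bundle. By (\ref{eq_gain}), each of $a_1,\dots,a_4,\lambda$ is nonzero with probability $p^2$, and each of $b_1,b_2,b_3$ with probability $\sigma=p(1-\delta)$. Writing $f_j=f_{e_j}$, we have in $B_c^+$
\begin{align*}
f_3&=a_1f_1+a_2f_2, & f_4&=b_1f_1+\lambda f_3,\\
f_5&=b_3f_3+a_3f_4, & f_6&=b_2f_2+a_4f_4.
\end{align*}
Hence $\det N_t=A+\lambda a_1a_3b_2$, where
$$A=b_2(a_1b_3+a_3b_1)-a_2a_4b_1b_3$$
is the determinant for $B_c$. The two determinants differ only when $\lambda a_1a_3b_2\ne0$, which has probability $p^7(1-\delta)$. Condition on this event, and let $\pi$ be the conditional probability that $A=0$.

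If $b_1=b_3=0$, then $A=0$. If exactly one of $b_1,b_3$ vanishes, then $A\ne0$. If neither vanishes, then $A=0$ means
$$a_1/b_1+a_3/b_3=a_2a_4/b_2.$$
The left side is a sum of two independent uniform nonzero elements. It takes the value $0$ with probability $\frac1{q-1}$, and each other value with probability $\frac1{q-1}-\frac1{(q-1)^2}$. The right side is independent of it and is nonzero with probability $p^4$. Therefore
\begin{align*}
\pi&=(1-\sigma)^2+\frac{\sigma^2}{q-1}-\frac{\sigma^2p^4}{(q-1)^2}\\
&=\frac1q+p\delta^2-\frac{p^4(1-\delta)^2}{q^2}.
\end{align*}

Under the conditioning, $\lambda$ is uniform on the nonzero elements and independent of the other gains. So $A+\lambda a_1a_3b_2$ vanishes with probability $(1-\pi)/(q-1)$, which exceeds $\pi$ by $(1/q-\pi)/p$. Let $\rho$ and $\rho^+$ be the ranks of $N_t$ in $B_c$ and $B_c^+$. We have shown that
\begin{equation}\label{eq_delta}
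\Pr(\rho=2)-\Pr(\rho^+=2)=\Delta,
\end{equation}
and the formula follows from (\ref{eq_rho}). For $c\ge3$,
$$p^3(1-\delta)^2\ge\frac{49}{512}>\frac1{16}\ge q^2\delta^2,$$
so $\Delta>0$. The asymptotic statement is clear from the formula.
\end{IEEEproof}

This small effect can be amplified to almost certain failure.

\begin{thm}\label{thm_collapse}
Let $H_n$ and $G_n$ consist of $n$ copies of $B_{16}$ and of $B_{16}^+$, respectively, sharing only $s$ and $t$. Both have $C_t=2n$. For every finite field there are a constant $\alpha>0$ and rates $w=w(n)\le2n$ such that, for all large $n$,
$$P_{e_t}(H_n)\le e^{-\alpha n},\qquad P_{e_t}(G_n)\ge1-e^{-\alpha n}.$$
\end{thm}

Theorem~\ref{thm_bridge} alone does not imply this, since the bridge also makes rank $0$ less likely. We need to know that it lowers the mean rank.

\begin{lemma}\label{lem_mean}
For $c=16$ and every finite field,
$$\E\rho-\E\rho^+\ge2^{-12}q^{-2}.$$
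\end{lemma}
\begin{IEEEproof}
Put $\Delta_0=\Pr(\rho=0)-\Pr(\rho^+=0)$. By (\ref{eq_delta}), $\E\rho-\E\rho^+=\Delta-\Delta_0$. By Lemma~\ref{lem_perc},
$$u(B_c)-u(B_c^+)=\E q^{-\rho}-\E q^{-\rho^+}=p(\Delta_0-\Delta/q).$$
Suppose that each of the three $c$-bundles keeps a channel in the random deletion, and consider a surviving path from $s$ to $t$ through the bridge. If it visits $i_1$, the bundle $(i_1,i_5)$ bypasses the bridge. If it visits $i_7$, the bundle $(i_4,i_7)$ does so. Otherwise it visits $i_2$ and $i_8$, and the bundle $(i_2,i_8)$ does so.

Thus the bridge matters only if it survives while a whole $c$-bundle is deleted, and $u(B_c)-u(B_c^+)\le3p\delta$. It follows that $\Delta_0\le\Delta/q+3\delta$, and so
$$\E\rho-\E\rho^+\ge p\Delta-3\delta.$$
For $c=16$ we have $3\delta q^2\le3\cdot2^{-14}$, while
\begin{align*}
p\Delta q^2&\ge2^{-8}(1-2^{-16})\left[2^{-3}(1-2^{-16})^2-2^{-30}\right]\\
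&\ge7\cdot2^{-14}.
\end{align*}
Subtracting gives the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm_collapse}]
Put $\eta=\E\rho-\E\rho^+>0$ and $w=\lceil n(\E\rho^++\eta/4)\rceil\le2n$. The transfer matrices of $H_n$ and $G_n$ are block diagonal. Their ranks are sums of $n$ independent copies of $\rho$ and of $\rho^+$, which take values in $[0,2]$.

By Hoeffding's inequality, the rank for $G_n$ reaches $w$ with probability at most $e^{-n\eta^2/32}$. The same bound holds for the probability that the rank for $H_n$ is below $n(\E\rho-\eta/4)$. Now (\ref{eq_rho}) gives
\begin{align*}
P_{e_t}(G_n)&\ge1-e^{-n\eta^2/32},\\
P_{e_t}(H_n)&\le e^{-n\eta^2/32}+q^{1-n\eta/2},
\end{align*}
which proves the theorem.
\end{IEEEproof}

\begin{rem}
As for traffic \cite{Mil}, there is no paradox if the extension $G$ is series-parallel between $s$ and $t$. A channel has $\rho=1$ if present and $\rho=0$ if absent. Parallel composition adds independent ranks $\rho_1,\rho_2$. Series composition gives the rank of a uniform $\rho_1\times\rho_2$ matrix. Both operations preserve stochastic order, so $P_{e_t}(G)\le P_{e_t}(H)$ by (\ref{eq_rho}).
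\end{rem}

\section{Upper Bounds on the Increase at Sink Node}

Finally, we show that at a fixed rate the bridge is as harmful to a sink node as one channel can be, up to a constant factor.

\begin{thm}\label{thm_sink}
Let $G$ be an extension of $H$ in which no path contains more than $h$ added channels. Then for every $t\in T$,
$$P_{e_t}(G)-P_{e_t}(H)\le
\begin{cases}h/q^2,&w=2,\\ hw^2/q^2,&w\ge3.\end{cases}$$
If only one channel is added, the difference is also at most $1/q$, whatever the rate.
\end{thm}

The proof reduces to an approximate version of the theorem of Salmond \emph{et al.} \cite{SGGC}, in which single entries are replaced by arbitrary matrices of rank one.

\begin{lemma}\label{lem_rankone}
Let $M_i$, $i\in I$, be matrices over $\mF$ of the same size, with $w$ rows and rank at most one. Let $\lambda_i$ be independent and uniform on $\mF$. For $I_0\subseteq I$ put $M=\sum_{i\in I}\lambda_iM_i$ and $M^0=\sum_{i\in I_0}\lambda_iM_i$. Then
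$$\Pr(\Rank(M)<w)\le\Pr(\Rank(M^0)<w)+w^2/q^2.$$
For $w=2$ the last term may be replaced by $1/q^2$.
\end{lemma}
\begin{IEEEproof}
We use two facts about polynomials evaluated at a uniform point.
\begin{itemize}
\item[(a)] A nonzero polynomial of degree $d$ that is affine in each variable is nonzero with probability at least $p^d$. This follows by induction on $d$.
\item[(b)] Two coprime polynomials of degrees $d,d'$ vanish together with probability at most $dd'/q^2$. Any number of polynomials of degree at most $d$ without a common factor vanish together with probability at most $d^2/q^2$. See \cite[inequality (7), Lemmas 2.1 and 2.2]{CM}.
\end{itemize}
The $w\times w$ minors of $M$ are homogeneous of degree $w$ in the $\lambda_i$. They are affine in each $\lambda_i$, because $\Rank(M_i)\le1$. We may assume that some $w\times w$ minor of $M^0$ is a nonzero polynomial, since otherwise the claim is trivial.

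Let $g_1\cdots g_k$ be the factorization of the greatest common divisor of the minors of $M$ into irreducible polynomials, where $k=0$ is allowed. Each $g_j$ is homogeneous of some degree $d_j\ge1$ and affine in each variable, and different $g_j$ involve disjoint sets of variables. After division by $g_1\cdots g_k$, the nonzero minors have degree $d_0=w-\sum_{j\ge1} d_j$ and no common factor. By (b),
$$\Pr(\Rank(M)<w)\le\Pr(g_1\cdots g_k=0)+d_0^2/q^2.$$
Let $g_j^0$ be obtained from $g_j$ by setting $\lambda_i=0$ for $i\notin I_0$. By our assumption $g_j^0$ is nonzero, so it is still homogeneous of degree $d_j$. Also
$$\Pr(\Rank(M^0)<w)\ge\Pr(g_1^0\cdots g_k^0=0).$$

Write $g_j=\lambda A+B$, where $\lambda$ is a variable occurring in $g_j$ and $A,B$ do not involve it. Either $A$ is a nonzero constant, or $A$ and $B$ are coprime of degrees $d_j-1$ and $d_j$. So (b) gives
$$\Pr(g_j=0)\le1/q+d_j(d_j-1)/q^2.$$
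Decomposing $g_j^0$ with respect to one of its own variables and using (a) gives
$$\Pr(g_j^0=0)\ge p^{d_j-1}/q\ge1/q-(d_j-1)/q^2.$$
Thus $\Pr(g_j=0)\le\Pr(g_j^0=0)+d_j^2/q^2$. The events $g_j=0$ are independent, and so are the events $g_j^0=0$. Replacing the factors one at a time, we find that the total increase is at most $\sum_{j=0}^kd_j^2/q^2\le w^2/q^2$.

Now let $w=2$. The matrices $M$ and $M^0$ are uniform on the linear spans $V$ and $V^0\subseteq V$ of the corresponding $M_i$. Letting $\bx$ run over representatives of the $q+1$ lines of $\mF^2$, we have
$$\Pr(\Rank(M)<2)=\sum_{\bx}q^{-\dim(\bx V)}-q^{1-\dim V},$$
since the sum counts the event $M=0$ exactly $q+1$ times. The same formula holds for $M^0$. As $\bx V^0\subseteq\bx V$, the increase is at most $q^{1-\dim V^0}$, which suffices if $\dim V^0\ge3$.

Otherwise $V^0$ has a basis of at most two matrices of rank one, so $M^0$ has rank $2$ with probability at most $p^2$. By (a), $M$ has rank $2$ with probability at least $p^2$, and there is no increase.
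\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm_sink}]
Define the level of an added channel as the largest number of added channels on a path ending with it. No path contains two added channels of the same level. By adding the levels one at a time, we may assume that $h=1$.

Call a channel of $G$ \emph{late} if it enters $t$ or lies on a path beginning with an added channel. Call all other channels, including the imaginary ones, \emph{early}. Every channel following a late one is late. Hence each path from an imaginary channel to $t$ contains exactly one adjacent pair $(d,e)$ with $d$ early and $e$ late. Summing over these pairs gives
\begin{equation}\label{eq_cut}
F_t=\sum_{(d,e)}k_{d,e}\,f_d\,r_e,
\end{equation}
where $r_e$ is the transfer row vector from $e$ to $In(t)$. Neither $f_d$ nor $r_e$ involves the coefficients $k_{d,e}$ of this sum.

Since $h=1$, every channel entering the tail of an added channel is early. So all coefficients $k_{d,e}$ with $e$ added occur in (\ref{eq_cut}). Setting them to zero gives the decoding matrix for $H$, up to zero columns. Condition on all coefficients not displayed in (\ref{eq_cut}) and apply Lemma~\ref{lem_rankone}.

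If $e$ is the only added channel, then $F_t=F+f_er_e$, where $F$ is the decoding matrix for $H$, up to a zero column. Given all coefficients other than those defining $f_e$ at the tail of $e$, the kernel $f_e$ is uniform on a subspace. If a $w\times w$ minor of $F$ is nonzero, the same minor of $F_t$ is an affine function of $f_e$ that is nonzero at $0$. It vanishes with probability at most $1/q$.
\end{IEEEproof}

\begin{rem}
The bound $h/q^2$ is asymptotically tight for every fixed $h$. Join $h$ copies of $B_3$ in series, identifying the sink node of each with the source node of the next, and add all $h$ bridges. The success probabilities of the copies multiply and tend to $1$ as $q\to\infty$. By Theorem~\ref{thm_bridge}, the increase is $(h+o(1))/q^2$.

For fixed $w\ge3$, give $B_3$ and $B_3^+$ a further $w-2$ channels from $s$ to $t$. By (\ref{eq_rho}) and (\ref{eq_delta}), the bridge then costs $\Delta\prod_{i=1}^w(1-q^{-i})$. Hence the worst increase caused by one channel at one sink node has order exactly $q^{-2}$ at every fixed rate $w\ge2$.
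\end{rem}

\begin{rem}
For a single sink node, Theorem~\ref{thm_sink} shows that the quantity $\Omega=\limsup_{q\to\infty}qP_e$ studied in \cite{GF} never increases under extension. So this first order quantity cannot detect the paradox there. Some dependence on $w$ in the bound $hw^2/q^2$ is necessary, because $h=1$ in Theorem~\ref{thm_collapse}. We do not know whether the increase caused by one channel at one sink node is $O(q^{-2})$ uniformly in $w$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{ACLY} R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, no. 4, pp. 1204--1216, 2000.

\bibitem{LYC} S.-Y. R. Li, R. W. Yeung, and N. Cai, ``Linear network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 2, pp. 371--381, 2003.

\bibitem{KM} R. Koetter and M. M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol. 11, no. 5, pp. 782--795, 2003.

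\bibitem{Ho} T. Ho, M. M\'edard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 10, pp. 4413--4430, 2006.

\bibitem{BYZ} H. Balli, X. Yan, and Z. Zhang, ``On randomized linear network codes and their error correction capabilities,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 7, pp. 3148--3160, 2009.

\bibitem{GFsink} X. Guang and F.-W. Fu, ``The failure probability at sink node of random linear network coding,'' arXiv:1010.1899, 2010.

\bibitem{GF} X. Guang and F.-W. Fu, ``The failure probability of random linear network coding for networks,'' arXiv:1302.4147, 2013.

\bibitem{SGGC} D. Salmond, A. Grant, I. Grivell, and T. Chan, ``On the rank of random matrices over finite fields,'' arXiv:1404.3250, 2014.

\bibitem{Hae} B. Haeupler, ``Analyzing network coding gossip made easy,'' in \emph{Proc. ACM STOC}, 2011. Numbering as in arXiv:1010.0558.

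\bibitem{JEH} S. Jalali, M. Effros, and T. Ho, ``On the impact of a single edge on the network coding capacity,'' arXiv:1607.06793.

\bibitem{Braess} D. Braess, ``\"Uber ein Paradoxon aus der Verkehrsplanung,'' \emph{Unternehmensforschung}, vol. 12, pp. 258--268, 1968.

\bibitem{Mil} I. Milchtaich, ``Network topology and the efficiency of equilibrium,'' \emph{Games Econ. Behav.}, vol. 57, no. 2, pp. 321--346, 2006.

\bibitem{CM} A. Cafure and G. Matera, ``Improved explicit estimates on the number of solutions of equations over a finite field,'' \emph{Finite Fields Appl.}, vol. 12, no. 2, pp. 155--185, 2006. Numbering as in arXiv:math/0405302.

\end{thebibliography}

\end{document}
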